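# How Many Retries Remove Spurious Stationary Points? Thresholds for Convex and Gaussian Policy Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy gradient methods can stall at a suboptimal policy even when the policy class contains an optimal one. Global guarantees therefore usually assume that the class is closed under policy improvement. We show that retries can replace this assumption. We study the ReMax actor update, which maximizes the best of $M$ sampled action values, paired with an exact critic that backs up the same maximum. Let $K$ bound the ratio between the unnormalized discounted occupancy of an optimal policy and the state distribution used by the actor. In any convex class containing that policy, every stationary point is optimal if $K<1+M^M/(M-1)^{M-1}\approx eM$. This threshold is exact and does not depend on the action space. For $M\ge K$ we prove a global tangent inequality, which gives convergence rates for a single-loop actor–critic over mixtures of finitely many policies, with uniformly accurate critic backups. In a three-state example, neither retries with the ordinary critic nor any entropy bonus removes the trap. Finally, we treat isotropic Gaussian policies in $d$ dimensions, with a linear mean class containing an optimal policy and a smooth, strongly concave critic. With the discount, coverage and conditioning constants fixed, $e^{O(d\log d)}$ retries remove all spurious stationary points of the pathwise gradient, and $e^{\Omega(d)}$ can be necessary.

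## 1 Introduction

An actor that shares parameters across states must trade improvement in some states against deterioration in others. Because the critic reflects the current policy, this trade can be resolved wrongly and permanently. Bhandari and Russo (2024) give a two-state problem in which policy gradient is trapped although the class contains the optimal policy. The standard remedy is to assume that the class contains the greedy policy of every critic it generates. In continuous action spaces this is a severe requirement.

Retry objectives evaluate the best of $M$ samples. Nishimori and Parmas (2026) brought one of them, ReMax, to continuous control through the ReMax Actor-Critic (ReMAC). They showed that it reshapes the gradient landscape and, unlike an entropy bonus, keeps the optimal policy unchanged. Their analysis fixes one state and one critic and, under strong convexity, concerns a landscape that has no traps to begin with. It leaves open whether the reshaping can make reinforcement learning (RL) succeed where ordinary policy gradient fails.

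We show that it can, provided that the critic is changed as well: its target must use the best of $M$ next actions instead of one. The mechanism is an asymmetry. When the actor moves toward another policy, the ReMax gradient counts gains $M$ times and losses at most once. A mismatch between state distributions can overweight losses relative to gains only by a bounded factor. A finite retry budget therefore cancels the mismatch, with no residual error.

**Contributions.** Let $K$ be the mismatch coefficient defined in Sec. 3. Theorems 1–3 use the exact retry critic.

- For $M\ge K$, the tangent plane of the actor objective at any policy bounds the return of the comparison policy (Theorem 1). Under a stronger coverage condition, the retry return is star-concave on the set of all policies (Corollary 1).
- In convex classes containing an optimal policy, all stationary points are optimal when $K<1+M^M/(M-1)^{M-1}$. This fails at the threshold and above it (Theorem 2).
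- For isotropic Gaussian policies with a realizable linear mean class, coverage, and a smooth strongly concave critic, the required budget is exponential in the action dimension, up to a logarithm in the exponent (Theorem 3).
- For mixtures of finitely many policies and $M\ge K$, alternating one stochastic actor step with one uniformly accurate critic backup competes with every covered mixture (Theorem 4).

## 2 Related Work

**Global optimality of policy gradients.** Kakade and Langford (2002) introduced the mismatch coefficient. Scherrer and Geist (2014) bounded the loss of a local optimum in a convex class by this coefficient times the error with which the class approximates greedy policies. Related closure or approximation conditions underlie Agarwal et al. (2021) and Bhandari and Russo (2024). The latter need only realizability for finite-horizon classes with separate parameters at each stage. Sherman et al. (2025) assume gradient dominance instead of closure.

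Closest in aim, DeWeese and Qu (2026) change the objective by following a sampled deterministic policy for $k$ steps. Their bound at critical points is $O(\gamma^k/(1-\gamma))$. It involves no mismatch coefficient but is positive for every finite $k$. We use coverage and obtain exact optimality with a finite budget. Entropy regularization can also smooth the landscape (Ahmed et al., 2019), but it moves the optimum.

**Retry-based objectives.** Nishimori et al. (2026) developed ReMax in discrete action spaces and expressed its gradient through expected improvement, a form we use below. Walder and Karkhanis (2025) gave unbiased max@K estimators, and Tong et al. (2026) analyzed regret in bandits.

Our critic is the expected-max backup of Ghasemipour et al. (2021), whose analysis keeps the proposal policy fixed. Learned proposals for maximizing a critic appear in Van de Wiele et al. (2020) and Neumann et al. (2023). Weighting gains above losses is also familiar from hysteretic and expectile updates (Matignon et al., 2007; Kostrikov et al., 2022). To our knowledge, none of these works shows that spurious stationary points of a restricted actor disappear.

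## 3 Preliminaries

We consider a Markov decision process (MDP) with Borel state and action spaces, transition kernel $P$, rewards $r\in[0,1]$, and discount $\gamma\in(0,1)$. Let $H=1/(1-\gamma)$. Policies are stationary unless stated otherwise, and $P^\pi$ is the state kernel of $\pi$. We assume that the optimal value $V^*$ satisfies the Bellman optimality equation and is attained by a stationary policy. We set $Q^*=r+\gamma PV^*$ and call $\pi$ optimal if $V^\pi=V^*$.

Write $Q(s,\pi)=\mathbb E_{a\sim\pi(\cdot|s)}Q(s,a)$ and $\nu f=\int f\,d\nu$. For a finite measure $\nu$ on states, the occupancy and the **mismatch coefficient** are

$$\omega_\nu^{\pi}=\sum_{t\ge0}\gamma^t\nu(P^{\pi})^t,\qquad K(\nu,\pi)=\inf\{K:\omega_\nu^{\pi}\le K\nu\}.$$

Thus $K(\nu,\pi)$ is $H$ times the coefficient of Kakade and Langford (2002). For every bounded $V$, their performance difference identity reads

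$$\nu(V^{\bar\pi}-V)=\omega_\nu^{\bar\pi}\big[(r+\gamma PV)(\cdot,\bar\pi)-V\big].\tag{1}$$

A class $\Pi$ is **convex** if it contains $(1-t)\pi+t\bar\pi$ for all $\pi,\bar\pi\in\Pi$ and $t\in[0,1]$, where the action distributions are mixed. Examples are policies with aggregated states and mixtures of arbitrary base policies, such as Gaussian neural-network policies.

## 4 The Retry Critic and the Actor Gradient

### 4.1 Retry critic

The ReMax objective at a state is

$$J^M(\pi,Q)(s)=\mathbb E\Big[\max_{m\le M}Q(s,a_m)\Big],\qquad a_m\overset{\text{i.i.d.}}{\sim}\pi(\cdot|s).$$

ReMAC evaluates it with the ordinary critic $Q^\pi$. We use the **retry critic**, the bounded solution of

$$Q_M^\pi=r+\gamma PV_M^\pi,\qquad V_M^\pi=J^M(\pi,Q_M^\pi).\tag{2}$$

Let $\pi[Q]$ be the policy that draws $M$ actions from $\pi$ and executes the best according to $Q$, breaking ties by index.

**Lemma 1 (No bias).** Eq. (2) has a unique bounded solution, and $V^\pi\le V_M^\pi\le V^*$. For every $Q$, we have $V^{\pi[Q]}\le V_M^\pi$, with equality for $Q=Q_M^\pi$. At every state, $V_M^\pi(s)=V^*(s)$ if and only if $V^\pi(s)=V^*(s)$.

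The fixed-point properties are due to Ghasemipour et al. (2021) in the tabular case. The last statement means that an actor whose retry value is optimal needs no retries at deployment.

### 4.2 Actor gradient

The actor ascends $\nu J^M(\pi,Q)$ with the critic held fixed. Here $\nu$ is a state distribution, for example that of a replay buffer. The derivative toward a policy $\bar\pi$ at each state is

$$D(\pi,\bar\pi,Q)=\frac{d}{dt}J^M\big((1-t)\pi+t\bar\pi,Q\big)\Big|_{t=0}=M\Big(\mathbb E\max\{Q(s,\bar a),Y_{M-1}\}-\mathbb EY_M\Big),$$

where $Y_k=\max_{m\le k}Q(s,a_m)$, $Y_0=-\infty$, and $\bar a\sim\bar\pi(\cdot|s)$ is independent of the $a_m$. A policy $\pi$ in a convex class $\Pi$ is **stationary** if

$$\nu D(\pi,\bar\pi,Q_M^\pi)\le0\quad\text{for all }\bar\pi\in\Pi.$$

These are the rest points of the coupled actor and critic.

**Lemma 2 (Gain–loss asymmetry).** Let $Q$ be bounded, and define

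$$u(s)=\mathbb E(Q(s,\bar a)-Y_M)_+,\qquad v(s)=\mathbb E(Y_M-Q(s,\bar a))_+,\qquad \theta_M=(1-1/M)^{M-1},$$

with $\theta_1=1$. Then $u-v=Q(\cdot,\bar\pi)-J^M(\pi,Q)$. Moreover, for any $U$ with $Q(s,\cdot)\le U(s)$,

$$D(\pi,\bar\pi,Q)\ge Mu-v,\qquad D(\pi,\bar\pi,Q)\ge Mu-\theta_M\big(U-Q(\cdot,\bar\pi)\big).$$

A new action that beats all $M$ samples helps whichever sample it replaces. A worse action hurts only if it replaces the best one. Both lemmas are proved in App. A.

## 5 Landscape Analysis

We begin with an example, then treat convex classes, and finally turn to Gaussian policies.

### 5.1 A three-state example

There are states $y,x,z$ and actions *go* and *stop*.

- In $y$, *go* pays $0$ and leads to $x$, while *stop* pays $9/20$ and leads to $z$.
- In $x$, *go* pays $1$ and *stop* pays $0$. Both lead to $z$.
- The state $z$ is absorbing and pays $0$.

Take $\gamma=1/2$ and $\nu(y,x,z)=(14,1,5)/20$. The policy $\pi_p$ chooses *go* with probability $p$ in both $y$ and $x$, and always chooses *go* in $z$. The optimal policy is $\pi_1$.

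**Proposition 1 (The critic matters).** With the critic held fixed, the derivative of the actor objective in $p$ is negative at $p=3/4$ in both of the following cases:

1. ReMax with the ordinary critic, for every $M\ge1$;
2. the entropy-regularized objective with its soft critic, for every temperature.

With the retry critic and $M\ge4$, the derivative is positive at every $p<1$.

App. B.1 gives the computation. Started below $3/4$, the gradient flows of ReMAC and of Soft Actor-Critic (Haarnoja et al., 2018) never pass that value, whatever schedule is used for $M$ or the temperature. The retry critic removes the barrier.

### 5.2 Convex policy classes

Our first theorem involves no policy class.

**Theorem 1 (Tangent inequality).** If $K(\nu,\bar\pi)\le M$, then every policy $\pi$ satisfies

$$\nu V^{\bar\pi}\le\nu V_M^\pi+\nu D(\pi,\bar\pi,Q_M^\pi).\tag{3}$$

Hence a stationary point $\pi$ of a convex class $\Pi$ satisfies $\nu V_M^\pi\ge\nu V^{\bar\pi}$ for every $\bar\pi\in\Pi$ with $K(\nu,\bar\pi)\le M$. For every $M$ and every $K>\max\{M,H\}$, inequality (3) fails in some MDP with $K(\nu,\bar\pi)=K$.

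The proof is in App. B.2. Ordinary gradient domination compares the optimality gap with the derivative toward the *greedy* policy, which a restricted class may not contain. Inequality (3) uses the direction toward $\bar\pi$ itself, so it survives restriction to any convex class containing $\bar\pi$.

Theorem 1 concerns the best-of-$M$ policy. When the class contains an optimal policy, the actor itself becomes optimal, and fewer retries are needed. Define

$$K_M=1+\frac M{\theta_M}=1+\frac{M^M}{(M-1)^{M-1}}.$$

Then $K_1=2$, $K_2=5$, $K_4\approx10.48$, and $K_M\sim eM$.

**Theorem 2 (Exact threshold).**

(a) Let $\pi^*$ be optimal, with $K=K(\nu,\pi^*)<K_M$. Every policy $\pi$ satisfies

$$\nu(V^*-V_M^\pi)\le\frac{K}{M-\theta_M(K-1)}\;\nu D(\pi,\pi^*,Q_M^\pi).\tag{4}$$

In any convex class containing $\pi^*$, every stationary point has $V^\pi=V^*$ $\nu$-almost everywhere.

(b) Let $K\ge K_M$ and $K>H$. There are a three-state MDP, a distribution $\nu$, and a convex class containing an optimal $\pi^*$ with $K(\nu,\pi^*)=K$, such that the class has a stationary point with $\nu V_M^\pi<\nu V^*$.

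The proof is in App. B.3. About $K/e$ retries are thus sufficient and, in the worst case, necessary. The rewards and transitions may depend on the action in any measurable way, and the current policy may give the optimal action probability zero.

The distribution $\nu$ may depend on $\pi$. Choosing the on-policy occupancy yields a statement about a single objective, the retry return $G_M(\pi)=\rho V_M^\pi$ from an initial distribution $\rho$.

**Corollary 1 (Star-concavity).** Let $\pi^*$ be optimal. Assume either that $M\ge\sup_\pi K(\rho,\pi)^2$, or that $P^{\pi^*}(\cdot|s)\le C\rho$ for all $s$ and $M\ge1+CH^2$. Then, for every policy $\pi$ and $t\in[0,1]$,

$$G_M\big((1-t)\pi+t\pi^*\big)\ge(1-t)\,G_M(\pi)+t\,G_M(\pi^*).$$

App. B.4 contains the proof. By Lemma 1, $G_M$ has the same maximizers as the ordinary return. In a finite MDP with uniform $\rho$, one can always take $C=|\mathcal S|$.

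### 5.3 Gaussian policies

Gaussian policies do not form a convex class, and a pathwise gradient can only shift or widen them. A separate argument is needed.

**Setup and assumptions.** Actions lie in $\mathbb R^d$, and $\pi(\cdot|s)=\mathcal N(\mu(s),\sigma^2I_d)$ with one learned scale $\sigma\ge0$. The mean ranges over a linear space $\mathcal L$ of bounded measurable maps. In this subsection, rewards may be unbounded below, but $V^*$ and $V_M^\pi$ must be bounded solutions of their Bellman equations.

We call $(\mu,\sigma)$ stationary if, with $Q=Q_M^\pi$ held fixed, the derivatives of $\nu J^M$ along $\mathcal L$ and in $\sigma$ vanish. At $\sigma=0$ we require only that the right derivative in $\sigma$ be nonpositive.

**Assumption 1 (Realizability and coverage).** A deterministic optimal policy $a^*$ belongs to $\mathcal L$. For constants $B,C\ge1$, we have $P(\cdot|s,a^*(s))\le C\nu$ for all $s$, and $\sup_s\|f(s)\|\le B\,\nu\|f\|$ for all $f\in\mathcal L$.

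**Assumption 2 (Regular critic).** At the policy under consideration, $-Q_M^\pi(s,\cdot)$ is $\lambda$-strongly convex and $L$-smooth for every $s$, with $L/\lambda\le\kappa$.

Assumption 2 is the condition of Nishimori and Parmas (2026), imposed at every state. It does not exclude traps, since these arise from the coupling between states.

**Theorem 3 (Gaussian threshold).** There are absolute constants $c_1,c_2>0$ with the following properties.

(a) Under Assumption 1, if $M\ge(2BCH\kappa d)^{c_1d}$, then every stationary point satisfying Assumption 2 equals $(a^*,0)$.

(b) For every $d$, there is a three-state MDP satisfying Assumption 1 with $B=10$, $C=102$ and $H=2$, in which the following holds. For every $M\le e^{c_2d}$, some stationary point satisfies Assumption 2 with $\kappa=3$ and has $\nu(V^*-V_M^\pi)\ge1/510$.

The proof is in App. C. For (a), stationarity in $\sigma$ forces the best sample to be almost greedy, so the critic's maximizer lies very close to $a^*$ in units of $\sigma$. Stationarity in $\mu$ forces the opposite, because otherwise shrinking the policy toward $a^*$ would improve the objective.

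The small factor in this argument is a power of $M^{-1/d}$, the rate that Nishimori and Parmas (2026) found for gradient damping. Together, Theorems 2 and 3 show that the use an actor makes of its retries depends strongly on its parameterization.

## 6 A Single-Loop Actor–Critic Algorithm

Convergence does not require solving Eq. (2) between actor steps. Fix base policies $b_1,\dots,b_N$ with $N\ge2$, and a budget $M\ge2$.

**Algorithm 1.** Start with uniform weights $w_0$ and $Q_0=0$. For $k=0,1,\dots$, set $\pi_k=\sum_jw_k(j)b_j$ and perform the following steps.

1. Draw $s\sim\nu$. Then draw $a_1,\dots,a_{M-1}\sim\pi_k(\cdot|s)$ and $\bar a_j\sim b_j(\cdot|s)$ for each $j$, independently.
2. **Actor update.** Let $g_k(j)=\max\{Q_k(s,\bar a_j),Q_k(s,a_1),\dots,Q_k(s,a_{M-1})\}$, and set $w_{k+1}(j)\propto w_k(j)e^{\eta g_k(j)}$.
3. **Critic update.** Fit $Q_{k+1}$, with values in $[0,H]$, to within $\epsilon$ of $r+\gamma PJ^M(\pi_k,Q_k)$ in the supremum norm.

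The actor update is an exponentiated stochastic gradient step on the ReMax objective. As in Scherrer and Lesner (2012), we evaluate a nonstationary policy built from the iterates. Let $\hat\pi_k$ use $\pi_{k-t}[Q_{k-t}]$ at time $t\le k$ and act arbitrarily afterwards.

**Theorem 4 (Convergence).**

(a) Let $\eta=H^{-1}\sqrt{8\log N/T}$. Every mixture $\bar\pi$ of the base policies with $K(\nu,\bar\pi)\le M$ satisfies

$$\frac1T\sum_{k<T}\mathbb E\,\nu(V^{\bar\pi}-V^{\hat\pi_k})\le MH\sqrt{\frac{\log N}{2T}}+\frac{2H^2}T+2H\epsilon.$$

(b) Suppose that $\epsilon=0$ and that some base policy $\pi^*$ is optimal, with $K(\nu,\pi^*)\le M$. For $\eta=1/(MH)$,

$$\sum_{k\ge0}\mathbb E\,\nu(V^*-V^{\hat\pi_k})\le2M^2H\log N+4H^2.$$

Moreover, $w_k(j)\to0$ almost surely for every $j$ with $\nu\big(V^*-Q^*(\cdot,b_j)\big)>0$.

The proof is in App. D. The bounds contain no term for the actor's inability to represent greedy policies, and the critic error is not multiplied by $M$ or $K$.

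## 7 Conclusion

When the critic accounts for retries, a finite budget removes spurious stationary points from convex classes that contain a covered optimal policy. We determined that budget exactly. For isotropic Gaussian policies under Assumptions 1 and 2, we determined its growth with the dimension up to a logarithm in the exponent.

**Limitations and future work.** These are optimization results. We assume coverage and an accurate critic, and we do not bound the data needed to learn the critic. Agnostic policy learning without such a critic faces statistical lower bounds (Krishnamurthy et al., 2025). Since $K\ge H$, our worst-case budgets exceed those used in the ReMAC experiments at typical discounts. Algorithm 1 evaluates all $N$ base policies at each update. Theorem 3 characterizes stationary points but gives no convergence rate, and it does not cover state-dependent scales. We have not tested the retry critic empirically.

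## A Proofs for Sec. 4

### A.1 Proof of Lemma 1

The map $\mathcal T:V\mapsto J^M(\pi,r+\gamma PV)$ is a monotone $\gamma$-contraction in the supremum norm, so it has a unique bounded fixed point. It satisfies $\mathcal TV^*\le V^*$. It dominates the Bellman operators of $\pi$ and of every $\pi[Q]$, and at $V_M^\pi$ it agrees with the operator of $\pi[Q_M^\pi]$. Monotonicity gives the stated inequalities and the equality.

If $V^\pi(s)=V^*(s)$, these inequalities give $V_M^\pi(s)=V^*(s)$. Conversely, let $Z=\{V_M^\pi=V^*\}$ and $s\in Z$. We have $Q_M^\pi(s,\cdot)\le Q^*(s,\cdot)\le V^*(s)$, and the expected maximum of $M$ independent values of $Q_M^\pi(s,\cdot)$ equals $V^*(s)$. Hence $Q_M^\pi(s,a)=Q^*(s,a)=V^*(s)$ for $\pi$-almost every $a$. The first equality forces $P(Z|s,a)=1$. Started in $Z$, the policy $\pi$ therefore stays in $Z$ and takes only optimal actions. Eq. (1) with $V=V^*$ gives $V^\pi=V^*$ on $Z$. ∎

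### A.2 Proof of Lemma 2

The identity for $u-v$ is immediate. Fix $s$, and let $F$ and $\bar F$ be the distribution functions of $Q(s,a_1)$ and $Q(s,\bar a)$. By independence,

$$u=\int F^M(1-\bar F),\qquad v=\int(1-F^M)\bar F.$$

Under the mixed policy, the maximum has distribution function $((1-t)F+t\bar F)^M$. Differentiating its mean gives

$$D=\int MF^{M-1}(F-\bar F)=Mu-\int MF^{M-1}(1-F)\,\bar F.$$

The factor $MF^{M-1}(1-F)$ is the probability that exactly one sample exceeds the given level. It is at most $1-F^M$, which proves the first bound. It is also at most $\theta_M$, its value at $F=1-1/M$, and it vanishes above $U(s)$. Since $\int_{-\infty}^{U(s)}\bar F=U(s)-Q(s,\bar\pi)$, the second bound follows. ∎

## B Proofs for Secs. 5.1 and 5.2

### B.1 Proof of Proposition 1

The ordinary critic has $Q^{\pi_p}(y,\text{go})=p/2$. For $p<9/10$, twenty times the ReMax derivative equals

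$$M(1-p)^{M-1}-14Mp^{M-1}\Big(\frac9{20}-\frac p2\Big).$$

At $p=3/4$ this is $M4^{1-M}\big(1-\frac{21}{20}3^{M-1}\big)<0$.

Let $h$ be the binary entropy and $\tau\ge0$ the temperature. The soft critic has $Q(y,\text{go})=(p+\tau h(p))/2$. Twenty times the derivative equals

$$1+14\Big(\frac{p+\tau h(p)}2-\frac9{20}\Big)+15\tau\log\frac{1-p}p.$$

At $p=3/4$ this is $-\frac1{20}+7\tau h(3/4)-15\tau\log3<0$, since $h\le\log2$.

Finally, $\omega_\nu^{\pi_1}(y,x,z)=(14,8,18)/20$, so $K(\nu,\pi_1)=8$. This is less than $K_M$ for $M\ge4$. For $p<1$ we have $V_M^{\pi_p}(x)<V^*(x)$, so Eq. (4), proved below, gives $\nu D(\pi_p,\pi_1,Q_M^{\pi_p})>0$. This quantity is $1-p$ times the derivative in $p$. ∎

### B.2 Proof of Theorem 1

Apply Lemma 2 with $Q=Q_M^\pi$, and let $\omega=\omega_\nu^{\bar\pi}$. Then $\nu\le\omega\le M\nu$. By Eqs. (1) and (2),

$$\nu(V^{\bar\pi}-V_M^\pi)=\omega u-\omega v\le M\nu u-\nu v\le\nu D(\pi,\bar\pi,Q_M^\pi).$$

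For sharpness, take the MDP of Sec. 5.1 with a general discount $\gamma$, and let *stop* pay $\gamma$ in $y$. The policy $\pi^*$ that always chooses *go* is optimal, with $V^*(x)=1$ and $V^*(y)=\gamma$.

Given $K>H$, choose $\nu(y)=(K-1)\nu(x)/\gamma$. Then

$$\omega_\nu^{\pi^*}(y)=\nu(y),\qquad\omega_\nu^{\pi^*}(x)=K\nu(x),\qquad\omega_\nu^{\pi^*}(z)=H\big(\nu(z)+\gamma K\nu(x)\big).$$

Taking $\nu(z)/\nu(x)$ large enough gives $K(\nu,\pi^*)=K$.

Let $\pi$ choose *go* in $y$ and *stop* in $x$. Then $\nu(V^*-V_M^\pi)=\nu(x)+\gamma\nu(y)=K\nu(x)$, whereas $\nu D(\pi,\pi^*,Q_M^\pi)=M\nu(x)$. Thus Eq. (3) fails if $K>M$. ∎

### B.3 Proof of Theorem 2

(a) Let $\delta=V^*-V_M^\pi$ and $P^*=P^{\pi^*}$. Apply Lemma 2 with $Q=Q_M^\pi$, $\bar\pi=\pi^*$ and $U=V^*$. We have

$$V^*-Q(\cdot,\pi^*)=\gamma P^*\delta,\qquad\delta=(I-\gamma P^*)^{-1}(u-v)\le(I-\gamma P^*)^{-1}u.$$

Consequently,

$$\nu\delta\le K\nu u,\qquad\gamma\,\nu P^*\delta\le(\omega_\nu^{\pi^*}-\nu)u\le(K-1)\nu u.$$

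The second bound of Lemma 2 now gives $\nu D\ge\big(M-\theta_M(K-1)\big)\nu u$. The coefficient is positive exactly when $K<K_M$, and Eq. (4) follows. At a stationary point, $\nu\delta\le0$. Since $\delta\ge0$, Lemma 1 completes the proof.

(b) Use the MDP and distribution from App. B.2. Let $\pi$ choose *stop* with probability $1$ in $x$ and with probability $1/M$ in $y$. Let $\Pi$ be the segment from $\pi$ to $\pi^*$.

Then $V_M^\pi(x)=0$, so $Q_M^\pi(y,\text{go})=0$ and $Q_M^\pi(y,\text{stop})=\gamma$. The derivative toward $\pi^*$ is $M$ at $x$, is $-\gamma\theta_M$ at $y$, and is $0$ at $z$. Hence

$$\nu D(\pi,\pi^*,Q_M^\pi)=\nu(x)\big(M-\theta_M(K-1)\big)\le0.$$

Because $D$ is affine in its second argument, $\pi$ is stationary. It is suboptimal at $x$. ∎

### B.4 Proof of Corollary 1

Let $Q=Q_M^\pi$, $\pi_t=(1-t)\pi+t\pi^*$, and $\nu=\omega_\rho^{\pi[Q]}$. The measure $\nu$ has mass $H$ and satisfies $\nu\ge\rho$.

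We first check that $K(\nu,\pi^*)\le M$. Under the first hypothesis, with $\bar K=\sup_\pi K(\rho,\pi)$,

$$\omega_\nu^{\pi^*}\le\bar K\omega_\rho^{\pi^*}\le\bar K^2\rho\le M\nu.$$

Under the second, $\omega_\nu^{\pi^*}\le\nu+\sum_{t\ge1}\gamma^tHC\rho\le M\nu$.

The $M$ samples from $\pi_t$ and $\pi_{t'}$ can be coupled to agree with probability at least $1-M|t-t'|$. Hence $t\mapsto G_M(\pi_t)$ is continuous, and $\omega_\rho^{\pi_t[Q]}=\nu+O(t)$ in total variation. By Lemma 1 and Eq. (1),

$$G_M(\pi_t)-G_M(\pi)\ge\omega_\rho^{\pi_t[Q]}\big[J^M(\pi_t,Q)-J^M(\pi,Q)\big]=t\,\nu D(\pi,\pi^*,Q)+O(t^2).$$

Theorem 1 holds for finite measures, so $\nu D\ge\nu(V^*-V_M^\pi)\ge\rho(V^*-V_M^\pi)$.

Put $\Delta(t)=\rho V^*-G_M(\pi_t)$. Applying the preceding argument with $\pi_t$ in place of $\pi$ shows that the upper right derivative of $\Delta$ is at most $-\Delta(t)/(1-t)$ on $[0,1)$. The continuous function $\Delta(t)/(1-t)$ is therefore nonincreasing. Thus $\Delta(t)\le(1-t)\Delta(0)$, which is the claim. ∎

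## C Proof of Theorem 3

Let $\xi_1,\dots,\xi_M$ be independent standard Gaussian vectors, and let $\xi_\star$ be the one that produces the best action. Set $\beta_M=\mathbb E\max_m(\xi_m)_1$ and $\ell=\mathbb E\max_m\|\xi_m\|^2$. We have $\beta_M\le\sqrt{2\log M}$, and $\beta_M>1/2$ for $M\ge2$.

We use two facts from Nishimori and Parmas (2026, App. A). First, $\ell\le4(d+\log M)$. Second, under Assumption 2 and for $\sigma>0$, ties have probability zero and

$$\nabla_\mu J^M=\mathbb E\nabla Q(s,\mu+\sigma\xi_\star),\qquad\partial_\sigma J^M=\mathbb E\big[\nabla Q(s,\mu+\sigma\xi_\star)\cdot\xi_\star\big].$$

By smoothness, $\sigma\nabla Q(s,\mu+\sigma\xi_\star)\cdot\xi_\star$ and $\sigma\max_m\nabla Q(s,\mu)\cdot\xi_m$ each differ from $Q(s,\mu+\sigma\xi_\star)-Q(s,\mu)$ by at most $\frac L2\sigma^2\max_m\|\xi_m\|^2$. Therefore

$$\Big|\partial_\sigma J^M-\beta_M\|\nabla Q(s,\mu(s))\|\Big|\le L\sigma\ell.\tag{5}$$

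This also holds for the right derivative at $\sigma=0$.

### C.1 Sufficiency

Let $(\mu,\sigma)$ be stationary, with $Q=Q_M^\pi$. Let $\hat a(s)$ maximize $Q(s,\cdot)$, and set $E(s)=Q(s,\hat a(s))-V_M^\pi(s)\ge0$.

*Step 1: the critic's maximizer is close to $a^*$.* Let $\delta=V^*-V_M^\pi$, which is nonnegative as in Lemma 1, and let $P^*=P^{a^*}$. Since $V^*-Q(\cdot,a^*)=\gamma P^*\delta$, we have $\delta\le\gamma P^*\delta+E$. Using $Q\le V^*$ and Assumption 1, for every $s$,

$$\frac\lambda2\|\hat a(s)-a^*(s)\|^2\le Q(s,\hat a(s))-Q(s,a^*(s))\le\gamma P^*\delta(s)\le CH\,\nu E.\tag{6}$$

The right side is finite because $E\le\delta$. In particular, $\hat a$ is bounded.

If $\sigma=0$, stationarity and Eq. (5) give $\mu=\hat a$ almost everywhere, so $\nu E=0$. Then Eq. (6) gives $\hat a=a^*$, and Assumption 1 gives $\mu=a^*$. It remains to rule out $\sigma>0$.

*Step 2: rescaling.* At each state, define

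$$c(x)=\frac{Q(s,\hat a)-Q(s,\mu+\sigma x)}{\lambda\sigma^2},\qquad z=\frac{\hat a-\mu}\sigma,\qquad z^*=\frac{a^*-\mu}\sigma.$$

The function $c$ is $1$-strongly convex and $\kappa$-smooth, with minimum value $0$ at $z$. Also $z^*\in\mathcal L$. Put

$$f_k=\mathbb E\min_{m\le k}c(\xi_m),\qquad f=f_M,\qquad g=\mathbb E\nabla c(\xi_\star),\qquad\psi=\mathbb E[\nabla c(\xi_\star)\cdot\xi_\star],$$

and $R=\sup_s\|z-z^*\|$. Stationarity and Eq. (6) become

$$\nu\psi=0,\qquad\nu(g\cdot z^*)=0,\qquad R^2\le2CH\,\nu f.\tag{7}$$

Convexity gives $c(\xi_\star)\le\nabla c(\xi_\star)\cdot(\xi_\star-z)$, and smoothness bounds $f_1$. Thus

$$f\le\psi-g\cdot z,\qquad f\le f_1\le\frac\kappa2(\|z\|^2+d).\tag{8}$$

Let $\Gamma=2BCH\kappa d\log M$. We write $X\lesssim X'$ if $X\le\Gamma^{c_0}X'$ for an absolute constant $c_0$ that does not depend on $c_1$. For $c_1$ large, $2\le\Gamma\le M^2$.

*Step 3: an a priori bound.* Since $\|\nabla c(0)\|\ge\|z\|$, Eq. (5) gives $\psi\le\kappa\ell-\|z\|/2$. Hence $\nu\|z\|\le2\kappa\ell\lesssim1$.

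Let $Z=\sup_s\|z\|$, which is finite. Assumption 1 and Eqs. (7) and (8) give

$$Z\le R+B(R+\nu\|z\|),\qquad R^2\le CH\kappa\,(Z\,\nu\|z\|+d).$$

So $Z\lesssim1+\sqrt Z$. It follows that $Z\lesssim1$, and that $f_1\lesssim1$ at every state.

*Step 4: integration by parts.* Let $Y=\min_{m<M}c(\xi_m)$ and $h(x)=M\,\mathbb E(Y-c(x))_+$. Then $0\le h\le Mf_1$. The density of $\xi_\star$ relative to the standard Gaussian is $q(x)=M\,\mathbb P(Y>c(x))$, and $\nabla h=-q\nabla c$. For a standard Gaussian $\xi$, integration by parts gives

$$g=-\mathbb E[\xi h(\xi)],\qquad\psi=\mathbb E[(d-\|\xi\|^2)h(\xi)].\tag{9}$$

Set $S=\mathbb Eh(\xi)=M(f_{M-1}-f)$. Since $z\cdot\xi-\|\xi\|^2\le\|z\|^2/4$, Eqs. (8) and (9) imply

$$f\le(d+\|z\|^2/4)\,S\lesssim S.\tag{10}$$

*Step 5: stationarity in $\sigma$ makes $\nu f$ small.* Let $\mathcal B=\{x:\|x\|^2\le2d\}$. By Eq. (9),

$$\psi\le-dS+2d\,\mathbb E[h(\xi)\mathbf 1_{\mathcal B}(\xi)].\tag{11}$$

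Take $\varrho=26\sqrt d\,M^{-1/(2d)}$, which is at most $1$ for $c_1$ large. For $x\in\mathcal B$, the ball of radius $\varrho$ around $x$ contains a cube of side $2\varrho/\sqrt d$. On that ball the Gaussian density is at least $(2\pi)^{-d/2}e^{-3d}$. The ball therefore has probability at least $(\varrho/(26\sqrt d))^d=M^{-1/2}$.

If one of the first $M-1$ samples lies in this ball, then $Y-c(x)\le\kappa(\|z\|+\sqrt{2d}+1)\varrho$. Otherwise we bound $Y$ by $c(\xi_1)$ and use that the other $M-2$ samples miss the ball. This yields

$$h(x)\le\kappa(\|z\|+\sqrt{2d}+1)\,\varrho\,q(x)+Mf_1e^{-(M-2)/\sqrt M}.$$

Since $\mathbb Eq(\xi)=1$, we obtain $\mathbb E[h\mathbf 1_{\mathcal B}]\lesssim M^{-1/(2d)}$. Integrating Eq. (11) against $\nu$ and using Eqs. (7) and (10),

$$\nu f\lesssim\nu S\lesssim M^{-1/(2d)}.\tag{12}$$

*Step 6: the mean gradient is controlled by $f$.* With probability at least $1/2$, the first coordinate of every sample differs from that of $z$ by more than $1/(2M)$. Hence $f\ge1/(16M^2)$. Together with Step 3 and Eq. (10), this shows that $\log(f_1/f)$ and $\log(Mf_1/S)$ are at most an absolute constant times $\log M$.

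Because $f_k=\int_0^\infty\mathbb P(c(\xi)>t)^k\,dt$, Hölder's inequality gives $f_{M-1}\le f\,(f_1/f)^{1/(M-1)}$. For $c_1$ large, $\log(f_1/f)\le M-1$, and so

$$S\le Mf\big((f_1/f)^{1/(M-1)}-1\big)\le4f\log(f_1/f)\lesssim f.$$

Next, $h/S$ is a probability density relative to the Gaussian, bounded by $Mf_1/S$, and its mean is $-g/S$. Jensen's inequality in the direction of this mean gives $e^{t\|g\|/S}\le(Mf_1/S)e^{t^2/2}$ for all $t>0$. Optimizing over $t$,

$$\|g\|\le S\sqrt{2\log(Mf_1/S)}\lesssim f.$$

*Step 7: contradiction.* By Eqs. (7) and (8) and Step 6,

$$\nu f\le-\nu\big(g\cdot(z-z^*)\big)\le R\,\nu\|g\|\lesssim R\,\nu f.$$

Since $\nu f>0$, Eqs. (7) and (12) give $1\lesssim R^2\lesssim\nu f\lesssim M^{-1/(2d)}$. That is,

$$M^{1/(2d)}\le(2BCH\kappa d\log M)^{c_0}$$

for an absolute constant $c_0$. Write $X=2BCH\kappa d$ and $M=e^{dy}$. The inequality implies $y/2\le2c_0\log X+c_0\log y$. This is false for $y\ge c_1\log X$ once $c_1$ is large enough. ∎

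### C.2 Necessity

Take states $x,y,z$, discount $\gamma=1/2$, and reward $r(s,a)=-\|a\|^2/2$. The states $x$ and $z$ are absorbing. From $y$, action $a$ leads to $x$ with probability $(1-\sin a_1)/2$ and to $z$ otherwise. Then $V^*=0$ and $a^*=0$.

Let $\nu(x,y,z)=(1,100,1)/102$, and let $\mathcal L$ consist of the maps

$$\mu(x)=\phi e_1,\qquad\mu(y)=\phi e_1/10,\qquad\mu(z)=0,\qquad\phi\in\mathbb R.$$

Assumption 1 holds with the stated constants.

Consider the rectangle $\phi\in[1/2,1]$, $\sigma\in[0,\alpha/\sqrt d]$, where $\alpha$ is a small absolute constant. If $\log M\le d$, then $\sigma^2\ell\le8\alpha^2$. All $O(\cdot)$ terms below have absolute constants. Eq. (2) gives $V_M^\pi(x)=-\phi^2+O(\alpha)$ and $V_M^\pi(z)=O(\alpha)$.

Up to additive constants, the critic equals $-\|a\|^2/2$ at $x$ and $z$. At $y$ it equals

$$-\frac{\|a\|^2}2+k\sin a_1,\qquad k=\frac{V_M^\pi(z)-V_M^\pi(x)}4=\frac{\phi^2}4+O(\alpha).$$

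For small $\alpha$ we have $|k|\le1/2$. So Assumption 2 holds with $\lambda=1/2$ and $L=3/2$, and $\|\nabla Q(s,\mu(s))\|\le1$ at every state.

The derivative in $\phi$ satisfies

$$102\,\partial_\phi\,\nu J^M=-2\phi+\tfrac52\phi^2\cos(\phi/10)+O(\alpha).$$

Fix $\alpha$ so that this is negative at $\phi=1/2$ and positive at $\phi=1$, and so that $V_M^\pi(x)\le-1/5$ on the rectangle.

The derivative in $\sigma$ is nonnegative at $\sigma=0$ by Eq. (5). Now let $\sigma=\alpha/\sqrt d$ and $\log M\le c_2d$. Gaussian concentration gives

$$\mathbb E\min_m\|\xi_m\|\ge\mathbb E\|\xi\|-\sqrt{2\log M}\ge\big(\sqrt{2/\pi}-\sqrt{2c_2}\big)\sqrt d\ge\sqrt d/2$$

for small $c_2$. By strong concavity, at each state,

$$\partial_\sigma J^M\le\mathbb E[\nabla Q(s,\mu)\cdot\xi_\star]-\frac\sigma2\mathbb E\|\xi_\star\|^2\le\sqrt{2c_2d}-\frac{\alpha\sqrt d}8.$$

This is negative for a sufficiently small absolute $c_2$.

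Both derivatives are continuous on the rectangle. For $\sigma>0$ this follows from dominated convergence and the absence of ties, and at $\sigma=0$ from smoothness and Eq. (5). The Poincaré–Miranda theorem states that a continuous field on a rectangle has a zero if each component has opposite weak signs on the corresponding pair of faces. It yields a stationary point, at which $\nu(V^*-V_M^\pi)\ge\nu(x)/5=1/510$. ∎

## D Proof of Theorem 4

Let $V_k=J^M(\pi_k,Q_k)$, and let $u_k,v_k,D_k$ be the quantities of Lemma 2 for $(\pi_k,\bar\pi,Q_k)$.

*Step 1: a cumulative tangent inequality.* For $k\ge1$,

$$V^{\bar\pi}-V_k=V^{\bar\pi}-Q_k(\cdot,\bar\pi)+u_k-v_k\le\gamma P^{\bar\pi}(V^{\bar\pi}-V_{k-1})+\epsilon+u_k-v_k.$$

For $k=0$, the left side is at most $H+u_0-v_0$. Put $X=\sum_{k<T}(V^{\bar\pi}-V_k)$. Summing, and using $|V^{\bar\pi}-V_{T-1}|\le H$,

$$(I-\gamma P^{\bar\pi})X\le\sum_{k<T}(u_k-v_k)+2H+T\epsilon.$$

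Integrate against $\omega_\nu^{\bar\pi}$, which has mass $H$ and lies between $\nu$ and $M\nu$. By Lemma 2,

$$\nu X\le\sum_{k<T}\nu D_k+2H^2+TH\epsilon.\tag{13}$$

*Step 2: the executed policy.* We have $V^{\hat\pi_0}\ge0=V_0$. The policy $\hat\pi_k$ takes one step of $\pi_k[Q_k]$ and then follows $\hat\pi_{k-1}$. Since $\epsilon+\gamma H\epsilon=H\epsilon$, induction gives $V^{\hat\pi_k}\ge V_k-H\epsilon$.

*Step 3: part (a).* Let $\bar w$ be the weights of $\bar\pi$. Conditionally on the past, $\langle w_k,g_k\rangle$ has mean $\nu V_k$, and $\langle\bar w-w_k,g_k\rangle$ has mean $\nu D_k/M$.

For gains in $[0,H]$, exponential weights has regret at most $\log N/\eta+\eta H^2T/8$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). With our step size, this gives

$$\mathbb E\sum_{k<T}\nu D_k\le MH\sqrt{T\log N/2}.$$

Eq. (13) and Step 2 prove (a).

*Step 4: part (b).* Take $\bar\pi=\pi^*$. Since $\epsilon=0$, induction gives $Q_k\le Q^*$. The losses $\ell_k(j)=V^*(s)-g_k(j)$ therefore lie in $[0,H]$, and they produce the same weights as the gains.

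For nonnegative losses, $e^{-x}\le1-x+x^2/2$ gives the standard bound

$$\sum_{k<T}\langle w_k-\bar w,\ell_k\rangle\le\frac{\log N}\eta+\frac\eta2\sum_{k<T}\langle w_k,\ell_k^2\rangle\le MH\log N+\frac1{2M}\sum_{k<T}\langle w_k,\ell_k\rangle.$$

Taking expectations, $\mathbb E\sum_{k<T}\nu D_k\le M^2H\log N+\mathbb E\,\nu X/2$. Together with Eq. (13), this gives

$$\mathbb E\,\nu X\le2M^2H\log N+4H^2$$

for every $T$. Step 2 yields the stated bound.

The terms $\nu(V^*-V_k)$ are nonnegative and have a finite expected sum, so they tend to zero almost surely. All $M$ samples come from $b_j$ with probability $w_k(j)^M$. Hence

$$\nu(V^*-V_k)\ge w_k(j)^M\,\nu\big(V^*-J^M(b_j,Q^*)\big).$$

The last factor is positive whenever $\nu(V^*-Q^*(\cdot,b_j))>0$. For every such $j$, it follows that $w_k(j)\to0$ almost surely. ∎
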